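# The Bandwidth Error of Multi-Objective Stein Variational Gradient Descent: Sharp Worst-Case Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-objective Stein variational gradient descent (MOO-SVGD) moves particles along a kernel average of common descent directions. Its convergence guarantee leaves an error proportional to the squared bandwidth $\sigma^2$, even at temperature $\alpha=0$. We show that this error cannot be removed, and we determine its worst-case size in continuous time.

Consider the Gaussian kernel, at most $n$ particles in $\mathbb R^d$, and objectives that are bounded below with $c_2$-Lipschitz gradients. We bound the long-run kernel-weighted squared Pareto residual by $(c_2^2\sigma^2+2c_2\alpha)\min\{d/2,\log n\}$. At $\alpha=0$, two non-convex objectives attain this bound up to a constant when $d\ge4$, and up to a factor $1-o(1)$ when $d\ge 2n\to\infty$. At low temperature, $3^N$ strongly convex objectives on $\mathbb R^{4N}$, with condition number near one, can have a singular mean-field fixed point with error of order $Nc_2^2\sigma^2$. Finally, for each $n\ge2$ and small $\alpha$, two strongly convex objectives on $\mathbb R^3$ can have an attracting cycle on which no particle touches the Pareto set. The objectives in all our examples depend on the bandwidth.

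## 1 Introduction

In multi-objective optimization, one often wants many Pareto optimal points that together display the available trade-offs. Liu, Tong and Liu [1] proposed MOO-SVGD for this purpose. It inserts the multiple gradient descent (MGD) direction $g^*$ [3, 4] into Stein variational gradient descent [2]. Each particle follows a kernel average of the directions of its neighbors, and a repulsion of strength $\alpha$ spreads the particles out.

The guarantee for this algorithm is Theorem 3.2 of [1]. Take strongly convex objectives and a Gaussian kernel truncated at radius $m_d\sigma$. The theorem bounds a mean of $\|g^*\|^2$ at equilibrium by a multiple of $(1+\alpha/\sigma^2)^2m_d^2\sigma^2$. This does not vanish as $\alpha\to0$. For a single objective, however, every fixed point at $\alpha=0$ is exactly optimal, whatever the bandwidth. The bandwidth term could therefore be an artifact of the proof.

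We show that it belongs to the algorithm.

- **The bound of [1] is sharp at low temperature.** Under its assumptions on the objectives, we construct fixed points with error of order $m_d^2\sigma^2$, for $d\ge4$ and $1\le m_d\le\sqrt d$. They are supported on tori and use $e^{O(m_d^2)}$ objectives. Three objectives already give order $\sigma^2$ (Theorem 3.2).
- **Without truncation, the worst case at $\alpha=0$ has order $c_2^2\sigma^2\min\{d,\log n\}$ for $d\ge 4$.** The upper bound needs no convexity (Theorem 3.1). Two non-convex objectives match it, with the exact leading constant when $d\ge2n\to\infty$ (Theorem 3.3).
- **The failure can be stable.** For each $n\ge2$ and small $\alpha$, two strongly convex objectives can draw an open set of initial configurations to a cycle off the Pareto set. This also holds for the kernel on objective values and the median rule used in the experiments of [1] (Theorem 3.4).

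## 2 Background

Let $F=(f_1,\dots,f_m)$ be objectives on $\mathbb R^d$ with $c_2$-Lipschitz gradients.

**Multiple Gradient Descent** The MGD direction $g^*(x)$ is the point of least norm in the convex hull of the $\nabla f_i(x)$. Equivalently, it is the unique point of that hull with

$$\langle\nabla f_i(x),g^*(x)\rangle\ge\|g^*(x)\|^2\quad\text{for all } i.\tag{1}$$

The function $\|g^*\|$ is $c_2$-Lipschitz and vanishes on the Pareto set. So $x$ is at distance at least $\|g^*(x)\|/c_2$ from that set. By (1), the point $x-g^*(x)/c_2$ improves every objective by at least $\|g^*(x)\|^2/(2c_2)$.

**MOO-SVGD** Unless stated otherwise, $k(x,y)=\exp(-\|x-y\|^2/2\sigma^2)$. Normalizing $k$ only rescales time. A probability measure $\rho$ induces the velocity

$$v_\rho(x)=\int\big[-k(x,y)g^*(y)+\alpha\nabla_yk(x,y)\big]\rho(dy).\tag{2}$$

A *solution* is a curve $\rho_t$, with locally bounded second moments, whose mass moves along $\dot x=v_{\rho_t}(x)$. Empirical measures of $n$ points give the $n$-particle algorithm. A *fixed point* is a solution that is constant as a measure, although its mass may circulate.

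**Definition 1** (Pareto residuals)**.** *Let $Z(\rho)=\iint k\,d\rho\,d\rho$, and let $\pi$ be the probability measure $k(x,y)\rho(dx)\rho(dy)/Z(\rho)$. Set*

$$\mathcal R(\rho)=\mathbb E_\pi\|g^*(x)\|^2,\qquad \mathcal S(\rho)=\mathbb E_\pi\langle g^*(x),g^*(y)\rangle .$$

Since $k$ is symmetric and positive definite, $0\le\mathcal S\le\mathcal R$. In the notation of [1], $\mathcal S=\|g^*_{[\rho]}\|_{\mathcal H}^2/\|1_{[\rho]}\|_{\mathcal H}^2$. The following assumption collects the hypotheses on the objectives in [1, Theorem 3.2].

**Assumption 1.** *Each $f_i$ is $C^3$ with bounded third derivatives, and $c_1I\preceq\nabla^2f_i\preceq c_2I$ with $c_1>0$. The field $g^*$ is $L$-Lipschitz, and $\|g^*\|^2$ is $C^1$.*

For the kernel truncated at $\|x-y\|=m_d\sigma$, that theorem states that equilibria satisfy

$$\mathcal S(\rho^*)\le\mathcal R(\rho^*)\le\frac{(L+\alpha/\sigma^2)^2}{2c_1^2}\,m_d^2\sigma^2.\tag{3}$$

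It also states that $\mathcal S(\rho_s)$ obeys this bound at some time $s\le t$, up to a term $\mathbb E_{\rho_0}\|g^*\|^2/(tZ(\rho_s))$.

**Example 1.** *Let $m=1$ and $\alpha=0$. Then $\frac d{dt}\int f_1\,d\rho_t=-Z\mathcal S$, so $\mathcal S=0$ at a fixed point. The Gaussian has a positive Fourier transform, so the vector measure $\nabla f_1\,\rho^*$ vanishes. Hence $\mathcal R(\rho^*)=0$ for every $\sigma$.*

## 3 The Size of the Bandwidth Error

We first give an upper bound for the untruncated kernel (Section 3.1). We then construct rigidly rotating solutions that match it (Section 3.2), and attracting cycles off the Pareto set (Section 3.3). All proofs are in the Appendix.

### 3.1 An Upper Bound

**Theorem 3.1.** *Suppose the objectives have $c_2$-Lipschitz gradients and $f_1$ is bounded below. Let $D=d/2$ for a general solution, and $D=\min\{d/2,\log n\}$ for a solution with at most $n$ particles. Then*

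$$\frac{\int_0^tZ(\rho_s)\mathcal R(\rho_s)\,ds}{\int_0^tZ(\rho_s)\,ds}\le(c_2^2\sigma^2+2c_2\alpha)D+\frac{2\left(\int f_1\,d\rho_0-\inf f_1\right)}{\int_0^tZ(\rho_s)\,ds}.$$

*In particular, every fixed point has $\mathcal R(\rho^*)\le(c_2^2\sigma^2+2c_2\alpha)D$.*

With $n$ particles, $Z\ge1/n$, so the last term is $O(n/t)$. The bandwidth enters the bound as an extra temperature $c_2\sigma^2/2$.

### 3.2 Matching Lower Bounds

The kernel matrix amplifies different collective motions by different factors. Kernel averaging can therefore turn a field that lowers every objective at every particle into a rigid rotation of the whole configuration. We choose the rotation first, compute the field that produces it, and then find objectives that have this field as their MGD direction.

**Theorem 3.2.** *For every $\epsilon\in(0,1)$ there are $c,L>0$ with the following property. Let $N\ge1$, $d\ge4N$, $\sigma>0$ and $0\le\alpha\le c\sigma^2$. There are $3^N$ objectives satisfying Assumption 1 with constants $c_1=1-\epsilon$, $c_2=1+\epsilon$ and $L$, and a fixed point $\rho^*$, such that*

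$$\mathcal S(\rho^*)\ge cN\sigma^2,\qquad \|g^*(x)\|^2\ge cN\sigma^2\quad\text{for all }x\in\operatorname{supp}\rho^*.$$

*The support is an $N$-torus of diameter less than $\sqrt N\sigma$. There are also such objectives for which a periodic solution with $4^N$ particles satisfies the same residual and diameter bounds at all times.*

By the diameter bound, truncation at any $m_d\ge\sqrt N$ does not affect these solutions. Take $N=\min\{\lfloor m_d^2\rfloor,\lfloor d/4\rfloor\}$. It follows that the order $m_d^2\sigma^2$ in (3) cannot be improved when $d\ge4$, $1\le m_d\le\sqrt d$ and $\alpha\le c\sigma^2$.

**Corollary 1.**

1. *Let $d\ge4$, $c_2,\sigma>0$ and $\alpha\ge0$. Consider all finite families satisfying Assumption 1 with $c_1=c_2/2$, and all their fixed points. The suprema of $\mathcal R$ and of $\mathcal S$ are both $\Theta\big(d(c_2^2\sigma^2+c_2\alpha)\big)$, with absolute constants.*
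2. *For the objectives of $\rho^*$ in Theorem 3.2 and every $T$, some smooth compactly supported initial density has $\mathcal S(\rho_s)\ge cN\sigma^2/2$ for all $s\le T$. Here $\mathbb E_{\rho_0}\|g^*\|^2$ and $\max_{s\le T}1/Z(\rho_s)$ are bounded independently of $T$.*

Claim 2 shows that the finite-time guarantee of [1] needs its bandwidth term even for smooth densities.

Without convexity, two objectives give the full dependence on $d$ and $n$.

**Theorem 3.3.** *Let $\alpha=0$ and $c_2,\sigma>0$. In each case below there are two smooth objectives, bounded below and with $c_2$-Lipschitz gradients, and a periodic $n$-particle solution. The stated inequality holds for every particle at all times.*

1. *If $n$ is large and $d\ge2n$, then $\|g^*\|^2\ge\big(1-O(1/\log\log n)\big)\,c_2^2\sigma^2\log n$.*
2. *If $n=2^N$ and $d\ge2N+2$ with $N\ge1$, then $\|g^*\|^2\ge c\,c_2^2\sigma^2N$ for an absolute constant $c>0$.*

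By Claim 1, the coefficient of $c_2^2\sigma^2\log n$ in Theorem 3.1 is optimal.

### 3.3 Attracting Cycles Off the Pareto Set

We make no stability claim for the solutions above, so we next ask whether random initialization always avoids such behavior. We also allow the kernel $\exp(-\|F(x)-F(y)\|^2/2\sigma^2)$ on objective values. For either kernel, the *median rule* sets $\sigma$ to a fixed positive multiple of the median of the $\binom n2$ pairwise distances that the kernel uses.

**Theorem 3.4.** *Fix $n\ge2$, either kernel, and either a constant bandwidth or the median rule. There are two objectives on $\mathbb R^3$ satisfying Assumption 1, and numbers $\alpha_0,c>0$, with the following property. For every $\alpha\in[0,\alpha_0]$, the $n$-particle system has an exponentially attracting periodic orbit on which $\|g^*(x_j(t))\|\ge c$ for all $j$ and $t$.*

*For the kernel on $x$ with constant bandwidth, one can take $c=c_n\sigma$ and $\alpha_0=c_n\sigma^2$. Here $c_n>0$, the Hessian bounds and $L$ depend only on $n$.*

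On these problems, any initialization with an everywhere positive joint density leads, with positive probability, to a run in which every particle is eventually dominated by a fixed margin. The objectives and the margin do not change as $\alpha\to0$.

## 4 Related Works

**MOO-SVGD** The closest result is (3). The appendix of [1] also suggests that the non-gradient part of $g^*$ may create rotations and limit cycles. It gives no example and no lower bound on their distance from the Pareto set. We know of no earlier lower bound on the bandwidth term.

**Other Particle Methods** Phan et al. [5] and Nguyen et al. [6] use one weight vector for all particles and seek common descent for functionals of the distribution. Ren et al. [7] follow the gradient flow of an energy that contains $\int\|g^*\|^2d\rho$. They also report that MOO-SVGD retains locally Pareto optimal points on non-convex benchmarks. Our particles are not even Pareto stationary. Quantitative convergence results for SVGD, such as [8, 9], concern gradient drifts.

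**Lower Bounds and Oscillations** Sampaio [10] gives oracle lower bounds for finding one Pareto stationary point. Fernando et al. [11] study the bias that gradient noise causes in MGD. Our error occurs with exact gradients and unlimited time. Mourrat and Pillaud-Vivien [12] construct oscillating solutions for a different non-gradient system, mean-field Langevin descent-ascent.

**Tools** Nearly equidistant configurations appear in the analysis of variance collapse by Ba et al. [13]. The rotating saddle in the proof of Theorem 3.3 is a classical object in mechanics [14]. Theorem 3.4 uses van der Pol saturation and the method of averaging [15].

## 5 Conclusion, Limits, and Open Questions

In the worst case, the bandwidth of MOO-SVGD costs as much as a temperature of order $c_2\sigma^2$. Lowering $\alpha$ alone therefore cannot guarantee convergence to the Pareto set.

Our results concern continuous time. The objectives depend on the bandwidth, and in Theorem 3.2 also on $\alpha$. Their third derivatives grow as $\sigma\to0$, which (3) permits. The low-temperature fixed points are singular, and the constants in Theorem 3.4 depend on $n$.

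It remains open whether fixed points with smooth positive densities have the same worst case. It is also open whether the error can grow with $d$ for a fixed number of well-conditioned convex objectives. Theorem 3.2 suggests the order $c_2^2\sigma^2\min\{d,\log n,\log m\}$, but we have no upper bound involving $m$.

## A Proofs

We use the following scaling throughout. Replacing each $f_i$ by $\lambda\sigma^2f_i(\cdot/\sigma)$ multiplies Hessians by $\lambda$ and $g^*$ by $\lambda\sigma$. Up to a rescaling of time, it turns a solution with bandwidth $1$ and temperature $\alpha$ into one with bandwidth $\sigma$ and temperature $\lambda\sigma^2\alpha$. We identify $\mathbb C$ with $\mathbb R^2$, and all inner products are real.

**Lemma A.1.** *Let the $f_i$ be smooth with bounded Hessians. Suppose the differences $f_i-f_1$, $i\ge2$, are affine outside a ball and have linearly independent gradients everywhere. Then $g^*$ is Lipschitz and $\|g^*\|^2$ is $C^1$.*

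*Proof.* The function $\lambda\mapsto\|\sum_i\lambda_i\nabla f_i(x)\|^2$ is strongly convex on the simplex, uniformly in $x$. Its gradient in $\lambda$ is locally Lipschitz in $x$. So its minimizer is unique and locally Lipschitz, and Danskin's theorem shows that the minimum is $C^1$. Outside the ball, $g^*=(I-\Pi)(\nabla f_1)$, where $\Pi$ is the projection onto a fixed polytope. The map $I-\Pi$ is $1$-Lipschitz. $\square$

In the next lemma, $O(\delta)$ means $\delta$ times a smooth function of all variables, including $\delta$. A matrix is *Hurwitz* if its eigenvalues have negative real parts.

**Lemma A.2.** *Consider a smooth system in blocks $y=(y_0,y_1,\dots)$, $2\pi$-periodic in $\theta$:*

$$\frac{dy_0}{d\theta}=A_0y_0+O(\delta),\qquad\frac{dy_i}{d\theta}=\delta^{n_i}\big(Y_i(y,\theta)+O(\delta)\big)\quad(i\ge1).$$

*Here $A_0$ is Hurwitz and the $n_i$ are positive integers. Let $\bar Y_i$ be the mean of $Y_i$ over $\theta$ at $y_0=0$. Suppose $(\bar Y_i)_{i\ge1}$ vanishes at $y^*$, and its Jacobian there is block lower triangular with Hurwitz diagonal blocks. Then for small $\delta>0$ there is a periodic solution within $O(\delta)$ of $(0,y^*)$ whose multipliers lie in the open unit disc.*

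*Proof.* Put $n_0=0$. The period map has the form $y_i\mapsto y_i+\delta^{n_i}Q_i(y,\delta)$ with $Q$ smooth. We have $Q_0(y,0)=(e^{2\pi A_0}-I)y_0$. For $i\ge1$ and $y_0=0$ we have $Q_i(y,0)=2\pi\bar Y_i$. So the Jacobian $J$ of $Q(\cdot,0)$ at $(0,y^*)$ is block lower triangular and invertible. The implicit function theorem gives a fixed point within $O(\delta)$.

By Lyapunov's theorem, there are norms on the blocks and $c>0$ such that $\|I+\delta^{n_i}J_{ii}\|\le1-2c\delta^{n_i}$ for small $\delta$. Rescale these norms successively so that $\sum_{j<i}\|J_{ij}\|\le c$. In the maximum of the block norms, the derivative of the period map at the fixed point has norm at most $\max_i\big(1-c\delta^{n_i}+O(\delta^{n_i+1})\big)<1$. $\square$

### Proof of Theorem 3.1

Put $V=\frac12\mathbb E_\pi\|x-y\|^2$ and $\Delta=\nabla f_1(x)-\nabla f_1(y)$. Since $\|g^*\|\le\|\nabla f_1\|$ grows at most linearly, $v_{\rho_t}$ is bounded on bounded time intervals. We may therefore differentiate under the integral. By (2) and the symmetry of $\pi$,

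$$\frac1Z\frac d{dt}\int f_1\,d\rho_t=-\mathbb E_\pi\langle\nabla f_1(x),g^*(x)\rangle+\frac12\mathbb E_\pi\langle\Delta,g^*(x)-g^*(y)\rangle+\frac\alpha{2\sigma^2}\mathbb E_\pi\langle\Delta,x-y\rangle.$$

Now use (1), the bound $\|\Delta\|\le c_2\|x-y\|$, and $\frac12\mathbb E_\pi\|g^*(x)-g^*(y)\|^2=\mathcal R-\mathcal S\le\mathcal R$. The right side is at most

$$-\mathcal R+c_2\sqrt{V\mathcal R}+\frac{c_2\alpha V}{\sigma^2}\le-\frac{\mathcal R}2+\frac{c_2^2\sigma^2+2c_2\alpha}{2}\cdot\frac V{\sigma^2}.\tag{4}$$

It remains to show $V\le\sigma^2D$. Write $k$ as a function of $z=x-y$. The function $(d-\|z\|^2/\sigma^2)k(z)$ has Fourier transform $\sigma^2\|\omega\|^2\hat k(\omega)\ge0$. It is therefore positive definite, which gives $2V\le d\sigma^2$. With at most $n$ particles, Jensen's inequality also gives

$$e^{V/\sigma^2}\le\mathbb E_\pi[1/k]=1/Z\le n.$$

Multiplying (4) by $2Z$ and integrating in time finishes the proof. $\square$

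### Proof of Theorem 3.2

Take $\sigma=1$. Let $a>0$ be small and $0\le\alpha\le a^4$. Implied constants below are absolute. We first treat $N=1$ and $d=4$.

**Step 1: the motion.** On $\mathbb C^2$, let $T_\theta(z,w)=(e^{\mathrm i\theta}z,e^{2\mathrm i\theta}w)$ and $x(\theta)=T_\theta(a,a^2)$. Let $\theta$ be uniform either on the circle or on the four multiples of $\pi/2$. Let $\rho$ be the law of $x(\theta)$, and set $\kappa_l=\mathbb E[k(x(0),x(\theta))\cos l\theta]$. We have

$$k(x(0),x(\theta))=e^{-a^2(1-\cos\theta)-a^4(1-\cos2\theta)}=e^{-a^2-a^4}\Big[1+a^2\cos\theta+\frac{a^4}4(1+5\cos2\theta)+O(a^6)\Big].$$

In both cases, $\kappa_0\asymp1$, $\kappa_1\asymp a^2$ and $\kappa_2\asymp a^4$. Define $g=(g_1,g_2)$ by

$$g_l=\frac{a^l}{\kappa_l}\big(\alpha(\kappa_0-\kappa_l)-\mathrm i\,l\,a^4\big).$$

Then $|g_1|\asymp a^3$ and $|g_2|\asymp a^2$. Suppose that

$$g^*(x(\theta))=T_\theta g\quad\text{for all real }\theta.\tag{5}$$

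The kernel above is even in $\theta$. So the $l$-th coordinate of $v_\rho(x(0))$ is

$$-\kappa_lg_l+\alpha(\kappa_0-\kappa_l)a^l=\mathrm i\,l\,a^{4+l}.$$

Thus $v_\rho(x(0))=a^4x'(0)$. By equivariance, $(T_{a^4t})_\#\rho$ is a solution. It is a fixed point in the first case and a periodic four-particle solution in the second.

**Step 2: the objectives.** Let $\chi=\chi_0(\|x\|^2/a^2)$, where $\chi_0$ is a fixed smooth function equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. For $\beta,\gamma,\mu\in\mathbb C$, put

$$u=z+\chi\,\gamma\bar zw,\qquad f_\mu=\tfrac12\|x\|^2-\chi\operatorname{Re}(\beta z^2\bar w)+\operatorname{Re}(\bar\mu u).$$

These satisfy $u\circ T_\theta=e^{\mathrm i\theta}u$ and $f_{e^{\mathrm i\theta}\mu}\circ T_\theta=f_\mu$. Choose $\gamma=-g_1/(ag_2+a^2\bar g_1)$. Then $\gamma=O(1)$ and $Du(x(0))g=0$.

For $\nu\in\mathbb C$, direct differentiation gives

$$\nabla f_{a\nu}(x(0))=\Big(a\big[1+\nu+a^2(\gamma\bar\nu-2\bar\beta)\big],\ a^2\big[1-\beta+\bar\gamma\nu\big]\Big).$$

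We set this equal to $g$. The second coordinate gives $\beta=1+\bar\gamma\nu-g_2/a^2$. The first coordinate, divided by $a$, then becomes a real-affine equation for $\nu$ with linear part $I+O(a^2)$. Its solution is $\nu=-1+O(a^2)$, and so $\beta=O(1)$.

Our three objectives are the $f_{\mu_j}$ with $\mu_j=4ae^{2\pi\mathrm ij/3}$. The triangle with these vertices contains the disc of radius $2a$, and $f_\mu$ is affine in $\mu$. Hence $T_\theta g=\nabla f_{ae^{\mathrm i\theta}\nu}(x(\theta))$ lies in the convex hull of the three gradients. It is orthogonal to their differences, because $Du(x(\theta))T_\theta g=0$. By (1), this proves (5).

**Step 3: regularity.** Derivatives of $\chi$ of order $j$ are $O(a^{-j})$, and $\|x\|=O(a)$ on its support. So, uniformly on $\mathbb C^2$,

$$\nabla^2f_{\mu_j}=I+O(a),\qquad\nabla^3f_{\mu_j}=O(1),\qquad Du=(I,0)+O(a).$$

Fix $a\le1/3$ small enough in terms of $\epsilon$. Lemma A.1 gives the rest of Assumption 1. The bounds used in that lemma are uniform in $\alpha\in[0,a^4]$, so $L$ depends only on $\epsilon$.

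**Step 4: products.** On $(\mathbb C^2)^N\times\mathbb R^{d-4N}$, take the objectives

$$\sum_{r=1}^Nf_{\mu_{j_r}}(x^{(r)})+\tfrac12\|x^{(0)}\|^2,\qquad(j_1,\dots,j_N)\in\{1,2,3\}^N,$$

where $x^{(0)}$ denotes the last $d-4N$ coordinates. The convex hull of their gradients is the product of the hulls in each block. So $g^*$ acts block by block, and Assumption 1 holds with constants independent of $N$.

Consider $\rho^{\otimes N}\otimes\delta_0$. The kernel factorizes, and $\int k(x,y)\rho(dy)=\kappa_0$ on the support of $\rho$. Each block therefore rotates with angular speed $\kappa_0^{N-1}a^4$, and $x^{(0)}$ stays at zero. On the support, $\|g^*\|^2=N\|g\|^2$, and

$$\mathcal S=N\,\frac{\kappa_1|g_1|^2+\kappa_2|g_2|^2}{\kappa_0}\asymp Na^8.$$

The diameter is at most $2\sqrt{N(a^2+a^4)}<\sqrt N$. Scaling gives the result for every $\sigma$. $\square$

### Proof of Corollary 1

**Claim 1.** Theorem 3.1 gives the upper bound. For the lower bound, scale to $c_2=4/3$ and take $\epsilon=1/3$ in Theorem 3.2. If $\alpha\le c\sigma^2$, use $N=\lfloor d/4\rfloor$.

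Otherwise, take the single objective $\|x\|^2/2$ and $\rho^*=\mathcal N(0,\alpha I)$. Integration by parts gives $v_{\rho^*}=0$. Under $\pi$, the vectors $(x+y)/\sqrt2$ and $(x-y)/\sqrt2$ have coordinate variances $\alpha$ and $\alpha\sigma^2/(\sigma^2+2\alpha)$. Hence $\mathcal S=d\alpha^2/(\sigma^2+2\alpha)$, which has order $d(\sigma^2+\alpha)$ in this range.

**Claim 2.** Convolve $\rho^*$ with a smooth bump of radius $\eta$, and couple each resulting point with its original point. The integrand of (2) is Lipschitz on bounded sets. By Grönwall's inequality, coupled trajectories stay within $\eta e^{Ct}$ of each other while this quantity is at most $1$. So $Z(\rho_s)\to Z(\rho^*)$ and $\mathcal S(\rho_s)\to\mathcal S(\rho^*)$ uniformly on $[0,T]$ as $\eta\to0$. The initial supports stay in a fixed ball. $\square$

### Proof of Theorem 3.3

Take $\sigma=1$. Suppose $w_1,\dots,w_n\in\mathbb R^N$ have a common norm $b$ and satisfy

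$$\frac1n\sum_lk(w_j,w_l)=\kappa,\qquad\frac1n\sum_lk(w_j,w_l)\,w_l=\kappa\tau w_j\tag{6}$$

for all $j$, where $0<\tau\le e^{-4}$. Put $A=b/\sqrt\tau$. In $\mathbb C\times\mathbb C^N$, define

$$x_j(\theta)=e^{\mathrm i\theta}(A,w_j),\qquad g_j(\theta)=-\mathrm ie^{\mathrm i\theta}(\tau A,w_j).$$

If $g^*(x_j(\theta))=g_j(\theta)$ for all $j$ and $\theta$, then (6) shows that the velocity at $x_j$ is $\mathrm i\kappa\tau x_j$. So the points $x_j(\kappa\tau t)$ form a periodic solution with $\|g^*\|\ge b$. We construct two objectives with this property.

**Step 1: a rotating saddle.** Let $M=\tau^{-1/4}$. Fix a smooth $\chi_1:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. Set

$$s(w)=-\langle\operatorname{Re}w,\operatorname{Im}w\rangle\,\chi_1\!\Big(\frac{\log(\|w\|/b)}{\log M}\Big).$$

This smooth function vanishes for $\|w\|\ge Mb$. It satisfies

$$|s|\le M^2b^2,\qquad\|\nabla s\|=O(Mb),\qquad\|\nabla^2s\|\le1+O(1/\log M).$$

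For $z\ne0$, write $\theta=\arg z$ and $U(z,w)=s(e^{-\mathrm i\theta}w)$. At $x_j(\theta)$ we have

$$U=0,\qquad\nabla U=\mathrm ie^{\mathrm i\theta}(\tau A,-w_j),\qquad b^2\nabla\theta=\mathrm ie^{\mathrm i\theta}(\tau A,0).$$

Thus $g_j=\nabla U-2b^2\nabla\theta$. Also $\langle\nabla U,g_j\rangle=(1-\tau)b^2$ and $\langle b^2\nabla\theta,g_j\rangle=-\tau b^2$. Hence

$$W_j=2b^2\nabla\theta+\frac{2\tau}{1-\tau}\nabla U$$

is orthogonal to $g_j$.

**Step 2: the objectives.** Fix smooth $2\pi$-periodic functions $\beta_1,\beta_2$ with mean one and disjoint supports. Fix a smooth $\chi_2$ with values in $[0,1]$, supported in $[1/2,2]$ and equal to $1$ near $1$. Define

$$f_i=\chi_2\Big(\frac{|z|}A\Big)\Big[\Big(1+\frac{2\tau}{1-\tau}\beta_i(\theta)\Big)U+2b^2\int_0^\theta(\beta_i(\varphi)-1)\,d\varphi\Big].$$

The integral is periodic in $\theta$, so $f_i$ is smooth and compactly supported. At $x_j(\theta)$ we have $\nabla f_i=g_j+\beta_i(\theta)W_j$. At least one $\beta_i(\theta)$ is zero, and $W_j\perp g_j$. So (1) gives $g^*=g_j$.

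On the support, $|z|\asymp A$ and $\|w\|\le Mb$. The $ww$, $zw$ and $zz$ blocks of $\nabla^2f_i$ therefore have norms at most

$$1+O(1/\log M),\qquad O(Mb/A)=O(\tau^{1/4}),\qquad O(M^2b^2/A^2)=O(\tau^{1/2}).$$

So $\|\nabla^2f_i\|\le1+C/\log(1/\tau)$ for an absolute constant $C$. If $d>2N+2$, add half the squared norm of the remaining coordinates to both objectives. After scaling, we obtain

$$\|g^*\|^2\ge\frac{c_2^2\sigma^2b^2}{(1+C/\log(1/\tau))^2}.\tag{7}$$

**Step 3: the configurations.** For Claim 1, take a centered regular simplex in $\mathbb R^{n-1}$ with $b^2=(1-1/n)\log(n/\log n)$. Every off-diagonal kernel value equals $k_0=(\log n)/n$. So (6) holds with

$$\tau=\frac{1-k_0}{1+(n-1)k_0}\le\frac1{\log n}.$$

For Claim 2, take the cube $\{\pm b_0\}^N$. Then $b^2=Nb_0^2$, and (6) holds with $\tau=\tanh(b_0^2)$. Fix $b_0$ so that $\tau=e^{-4}$. In both cases (7) gives the claim. $\square$

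### Proof of Theorem 3.4

We choose $n$ Pareto points and find an attracting cycle in a local model around them. We then embed the model into convex objectives.

**Step 1: a base problem.** Let $e=(e_1+e_2)/\sqrt2$ and $e'=(e_1-e_2)/\sqrt2$. Write $x=te+y$ with $y\perp e$. Choose $-1<t_1<\dots<t_n<1$ and put $o_j=t_je$.

Take smooth compactly supported functions $\vartheta(t)$ and $\psi(y)$. We require $\vartheta(t_1)=1$, $\vartheta(t_2)=-1$, $\vartheta(t_j)=0$ for $j\ge3$, and $\psi(y)=\langle e',y\rangle$ near zero. Define

$$h=t+\vartheta(t)\psi(y),\qquad f^0_\pm=\tfrac12(h\pm1)^2+\tfrac C2\|y\|^2.$$

Choose $\sup|\psi|$ so small that $\partial_th\ge1/2$ and $\partial_t^2f^0_\pm\ge1/8$ everywhere. The first term of $f^0_\pm$ has bounded Hessian. So for large $C$, both functions are strongly convex by the Schur complement criterion. Moreover,

$$\nabla f^0_\pm(o_j)=a_{j\pm}\nu_j,\qquad a_{j-}<0<a_{j+},$$

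where $\nu_1=e_1$, $\nu_2=e_2$, and $\nu_j=e$ for $j\ge3$.

The objective values at $o_j$ are $\frac12(t_j\pm1)^2$. Choose the $t_j$ generically, so that the pairwise distances used by the kernel are distinct. The median is then a smooth function of nearby configurations.

Let $K$ be the kernel matrix at $(o_j)$. It is positive definite, with positive entries and unit diagonal. Both objective values are strictly monotone in $t_j$, so $K_{j1}<K_{j2}$ for $j\ge3$ with either kernel. Put $\kappa=K_{12}\in(0,1)$.

**Step 2: the local model.** For functions $\phi_j,h_j$ on $\mathbb R^3$, let $G_j$ be the component of $\nabla\phi_j$ orthogonal to $\nabla h_j$. The model is

$$\dot\xi_i=-\sum_jK_{ij}G_j(\xi_j).\tag{8}$$

Superscripts on $\xi$ denote coordinates. Set

$$p=-\frac{3+\kappa}\kappa\,\xi^1+2\xi^2+\xi^3,\qquad q=-\xi^1-\xi^2,\qquad\Phi=\tfrac12\big(q^2+(p+q)^2\big).$$

The component of $\nabla\Phi$ orthogonal to $e_1$ is $G=(0,p,p+q)$. Let $T$ exchange the first two coordinates. For a large constant $M$ and a small $\delta>0$, define

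$$\phi_1=\Phi+\tfrac12(\xi^1)^2+\delta\Big(\frac M4q^4-\frac12q^2\Big),\qquad h_1=\xi^1(1-\delta\Phi),$$

and let $\phi_2=\phi_1\circ T$ and $h_2=h_1\circ T$. Then $G_2(\xi)=TG_1(T\xi)$.

On bounded sets, the unit vector along $\nabla h_1$ is $e_1-\delta\xi^1G+O(\delta^2)$. Therefore

$$G_1=G+\delta\big[(q-Mq^3)e_2+E\big]+O(\delta^2),\qquad E=\xi^1\big(\|G\|^2e_1+(\partial_1\Phi+\xi^1)G\big).\tag{9}$$

Here $E$ is a homogeneous cubic that does not depend on $M$.

For $j\ge3$, write $\xi=\xi^\parallel e+\xi^\perp$ and define

$$\phi_j=\tfrac12\delta^2\|\xi\|^2,\qquad h_j=\xi^\parallel\big(1-\tfrac12\delta^3\|\xi^\perp\|^2\big).$$

The same calculation gives

$$G_j^\perp=\delta^2\xi^\perp+O(\delta^5),\qquad G_j^\parallel=\delta^5\xi^\parallel\|\xi^\perp\|^2+O(\delta^8).\tag{10}$$

**Step 3: the first two particles.** Put $\xi_\pm=(\xi_1\pm T\xi_2)/2$. By (8) and (10),

$$\dot\xi_\pm=-\tfrac12(I\pm\kappa T)\big(G_1(\xi_1)\pm G_1(T\xi_2)\big)+O(\delta^2).$$

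Use the linear coordinates

$$p_\pm=p(\xi_\pm),\qquad q_\pm=q(\xi_\pm),\qquad \ell_\pm=\xi_\pm^1\pm\frac{\kappa}{1\pm\kappa}\,q_\pm.$$

At $\delta=0$, we have $\dot\ell_\pm=0$ and

$$\dot p_+=-(1+\kappa)q_+,\qquad\dot q_+=(1+\kappa)p_+,$$

$$\dot p_-=-6p_--(1-\kappa)q_-,\qquad\dot q_-=(1-\kappa)p_-.$$

The second system is Hurwitz. Write $(p_+,q_+)=r(\cos\theta,\sin\theta)$. Away from $r=0$, we have $\dot\theta=1+\kappa+O(\delta)$.

We compute means over $\theta$ at $p_-=q_-=0$. There $G(\xi_1)=G(T\xi_2)=G(\xi_+)$. The linear form $\ell_\pm$ maps $(I\pm\kappa T)W$ to $(1\mp\kappa)W^1$ for every vector $W$. So (9) gives

$$\dot\ell_\pm=-\delta(1\mp\kappa)\,\xi_\pm^1\,\|G(\xi_+)\|^2+O(\delta^2).$$

The mean of $\|G(\xi_+)\|^2$ is $3r^2/2$, and the mean of $q_+\|G(\xi_+)\|^2$ is zero. Hence the leading term of $\dot\ell_\pm/\delta$ has mean

$$-\tfrac32(1\mp\kappa)r^2\ell_\pm.\tag{11}$$

If also $\ell_\pm=0$, then $\xi_1=T\xi_2=\xi_+$ is linear in $(p_+,q_+)$. Both $p$ and $q$ take the value $-(1+\kappa)$ on $(I+\kappa T)e_2$. So the leading term of $\dot r/\delta$ has mean

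$$(1+\kappa)\Big(\frac r2-\frac{3M}8r^3\Big)+\gamma r^3,\tag{12}$$

where $\gamma$ comes from $E$ and does not depend on $M$. Fix $M$ so that the total cubic coefficient is negative. Then (12) has a positive zero $r_*$ with negative slope.

**Step 4: the other particles.** This step is empty if $n=2$. Split the indices into $\mathsf a=\{1,2\}$ and $\mathsf b=\{3,\dots,n\}$. Set

$$B=K_{\mathsf{ba}}K_{\mathsf{aa}}^{-1},\qquad\Sigma=K_{\mathsf{bb}}-BK_{\mathsf{ab}}\succ0.$$

For $j\ge3$, let $b_j=B_{j1}\xi_1+B_{j2}\xi_2$ and $\zeta_j=\xi_j-b_j$. Then (8) gives exactly

$$\dot\zeta_i=-\sum_{j\ge3}\Sigma_{ij}G_j(b_j+\zeta_j).$$

Consider the circle $p_-=q_-=\ell_\pm=0$, $r=r_*$. On it, $b_j$ is linear in $(\cos\theta,\sin\theta)$. In the basis $(e',e_3)$,

$$b_j^\perp=\Big(\frac{K_{j1}-K_{j2}}{1-\kappa}\langle e',\xi_+\rangle,\ \frac{K_{j1}+K_{j2}}{1+\kappa}\,\xi_+^3\Big).$$

Both coefficients are nonzero. At $\delta=0$, the time derivatives of $\langle e',\xi_+\rangle$ and $\xi_+^3$ are $(1-\kappa)p_+/\sqrt2$ and $-(1+\kappa)(p_++q_+)$. These are independent linear forms. So $b_j^\perp$ traces a nondegenerate centered ellipse and never vanishes.

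By (10), on this circle the leading term of $\dot\zeta^\perp/\delta^2$ has mean $-\Sigma\zeta^\perp$. At $\zeta^\perp=0$, the leading term of $\dot\zeta^\parallel/\delta^5$ has mean $-\Sigma\Lambda\zeta^\parallel$. Here $\Lambda$ is the positive diagonal matrix of the means of $\|b_j^\perp\|^2$. Both $-\Sigma$ and $-\Sigma\Lambda$ are Hurwitz.

**Step 5: a cycle of the model.** Use $\theta$ as time and apply Lemma A.2 with $y_0=(p_-,q_-)$. The remaining blocks are $(\ell_+,\ell_-)$, $r$, $\zeta^\perp$ and $\zeta^\parallel$, with exponents $1,1,2,5$. The averaged field vanishes at $\ell_\pm=0$, $r=r_*$, $\zeta=0$. Its Jacobian there is block lower triangular, because:

- (11) has zero derivative in $r$ at $\ell_\pm=0$;
- the leading terms for $\ell_\pm$ and $r$ do not involve $\zeta$;
- the leading term for $\zeta^\perp$ does not involve $\zeta^\parallel$.

Steps 3 and 4 show that the diagonal blocks are Hurwitz. So for all small $\delta>0$, system (8) has a hyperbolic attracting cycle. It lies in $\{\max_j\|\xi_j\|<R_0\}$, with $R_0$ independent of $\delta$.

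Every $G_j$ is nonzero along this cycle. For $j\le2$ this follows from $r_*>0$. For $j\ge3$ it follows from $G_j=\delta^2(b_j^\perp+O(\delta))$.

**Step 6: convex objectives.** On $\|\xi\|\le R_0$, define

$$w_{j\pm}=\sqrt\delta\,\phi_j+a_{j\pm}\big(h_j-\langle\nu_j,\xi\rangle\big).$$

This has the form $\lambda_j(Q_j+\sqrt\delta P_{j\pm})$, with $\lambda_j=\delta^{1/2}$ for $j\le2$ and $\lambda_j=\delta^{5/2}$ for $j\ge3$. Here $Q_j$ is a fixed positive definite quadratic form. The polynomial $P_{j\pm}$ has degree at most four and bounded coefficients.

We extend $w_{j\pm}$ to $\mathbb R^3$. Cut off $P_{j\pm}$ between radii $R_0$ and $2R_0$. Replace $Q_j$ by $\varphi(\sqrt{Q_j})$, where $\varphi$ is smooth, convex, increasing and eventually affine, and $\varphi(s)=s^2$ on an interval large enough to leave $Q_j$ unchanged on $\|\xi\|\le2R_0$. For small $\delta$, the extension is smooth, convex and $O(\sqrt\delta)$-Lipschitz, and it vanishes at zero.

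Fix a smooth bump $\eta\ge0$, equal to $1$ near zero, whose translates to the $o_j$ have disjoint supports. For $\varepsilon>0$, our objectives are

$$f_\pm(x)=f_\pm^0(x)+\sum_j\eta(x-o_j)\,\varepsilon\,w_{j\pm}\Big(\frac{x-o_j}\varepsilon\Big).$$

Uniformly in $\varepsilon$, the added sum has gradient $O(\sqrt\delta)$ and Hessian at least $-O(\sqrt\delta)I$. So for small $\delta$, both objectives are strongly convex and $\partial_t(f_+-f_-)>0$. Outside a ball they are quadratic, and their difference is linear. By Lemma A.1, Assumption 1 holds.

**Step 7: persistence.** As $\varepsilon\to0$, in $C^1$ on $\|\xi\|\le R_0$,

$$\nabla f_\pm(o_j+\varepsilon\xi)=\sqrt\delta\,\nabla\phi_j(\xi)+a_{j\pm}\nabla h_j(\xi)+O(\varepsilon).$$

Since $a_{j-}<0<a_{j+}$, for small $\delta$ the least-norm point of the limiting segment is interior. It therefore equals $\sqrt\delta\,G_j(\xi)$. Fix $\delta$ small enough for this and for Steps 5 and 6. Then

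$$g^*(o_j+\varepsilon\xi)=\sqrt\delta\,G_j(\xi)+O(\varepsilon)\quad\text{in }C^1.$$

As functions of $\xi$, positions and objective values differ from their base values at $o_j$ by $O(\varepsilon)$ in $C^1$. So the kernel matrix is $K+O(\varepsilon)$ in $C^1$, for either kernel and either bandwidth rule. At $\alpha=0$, after multiplying time by $\sqrt\delta/(n\varepsilon)$, the particle system thus converges in $C^1$ to (8).

A hyperbolic attracting cycle persists under $C^1$-small perturbations, by the implicit function theorem applied to its return map. Fix $\varepsilon$ small enough that the cycle persists and $g^*$ is nonzero at every particle along it. The repulsion is then an $O(\alpha)$ perturbation in $C^1$. So the same conclusions hold uniformly for $\alpha\in[0,\alpha_0]$, for some $\alpha_0>0$. The last statement of the theorem follows by scaling from $\sigma=1$. $\square$
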